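# Lazily Maximizing Ex-Ante Fairness: Optimal Ratios with Linearly Many Queries

Claude

*Autonomous unpublished manuscript*

## Abstract

Becker, Kodric and Vinci ask for a distribution over feasible sets that maximizes a concave aggregate of the expected utilities of $n$ agents. For monotone submodular utilities they state ratios of $1-1/e-\varepsilon$ under a cardinality constraint and $1/2-\varepsilon$ for item assignment, using polynomially many value queries. We show that optimal ratios need only linearly or nearly linearly many queries. Let $N$ be the number of relevant agent–element pairs. For every matroid and every non-decreasing concave aggregation function, we sample from a $(1-1/e-\varepsilon)$-approximate distribution with $O_\varepsilon(N)$ queries. This is tight, since every constant ratio requires $\Omega(N)$ queries. Under a cardinality constraint on $m$ elements, each agent answers $O(m\varepsilon^{-1}\log\varepsilon^{-1})$ queries, whatever the number of agents and the budget. With $\tilde O(N/\varepsilon^3)$ queries we also compute explicit distributions, which for item assignment have the optimal ratio $1-(1-1/n)^n-\varepsilon$. We make no Lipschitz, smoothness or normalization assumption.

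## 1 Introduction

An authority that selects the seeds of an information campaign, or distributes indivisible goods, may find that every feasible choice leaves somebody with nothing. A lottery can still give everybody a good expected utility. To design it, the authority has to learn about the utilities, and each evaluation may require a simulation or a question to an agent.

Fair lotteries appear to need many evaluations. An agent may owe all of her expected utility to a rare event, which is hard to detect by sampling. The right trade-off between the agents is also unknown at the start. We show that a constant number of evaluations per agent and element nevertheless suffices.

**The Framework of Ex-Ante Maximization.** We use the model of Becker, Kodric and Vinci (henceforth BKV). It consists of a universe $U$ of $m$ elements, a family $\mathcal S\subseteq 2^U$, and utilities $\mathbf f=(f_1,\dots,f_n)$. Throughout, each $f_i:2^U\to\mathbb R_{\ge0}$ is monotone and submodular. The aggregation function $g:\mathbb R^n_{\ge0}\to\mathbb R_{\ge0}$ is concave and non-decreasing, as are the minimum and the Nash social welfare. With $\Pi$ denoting the distributions over $\mathcal S$, the benchmark is

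$$\mathrm{opt}:=\max\{g(\mathbb E_{S\sim\mathbf p}[\mathbf f(S)]):\mathbf p\in\Pi\}.$$

A *value query* returns one number $f_i(S)$. Each $f_i$ depends only on the elements of a known set $U_i\subseteq U$, possibly all of $U$. We measure queries against

$$N:=\sum\nolimits_{i=1}^n|U_i|,$$

the cost of reading the singleton values once.

As in BKV, a solution may take two forms. A *sampler* is a randomized algorithm that outputs a feasible set. The solution is its output distribution, so there is no failure probability, and we count all queries needed for one draw. An *explicit* solution describes a distribution from which sets can be drawn without further queries.

## 2 Settings, Contribution and Techniques

We keep the numbering of BKV's three settings. Table 1 lists the results.

| Setting | Ratio of BKV | Our ratio | Output | Value queries | Theorem |
|---|---|---|---|---|---|
| 1 | $1-1/e-\varepsilon$ | $1-1/e-\varepsilon$ | sampler | $O(N\varepsilon^{-1}\log\varepsilon^{-1})$ | 3.1 |
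| 2 (matroids) | $\approx0.468$ | $1-1/e-\varepsilon$ | sampler | $2^{O(1/\varepsilon)}N$ | 4.1 |
| 3 | $1/2-\varepsilon$ | $1-(1-1/n)^n-\varepsilon$ | explicit | $\tilde O(N/\varepsilon^3)$ | 5.1 |
| 1 and 2 | as above | $1-1/e-\varepsilon$ | explicit | $\tilde O(N/\varepsilon^3)$ | 5.1 |
| 2 and 3 | | any constant | either | $\Omega(N)$ needed | 5.4 |

*Table 1: Overview. The notation $\tilde O$ hides logarithmic factors.*

**Setting 1.** The feasible sets have size at most $k\le m$, and $U_i=U$, so $N=nm$. BKV's Theorem 3.1 assumes that $g$ is $L$-Lipschitz and that the normalized utilities are at most $\Phi$. With the sample sizes in its proof, each agent answers $\tilde O(\Phi^2L^2n^4k^3m/\varepsilon^2)$ queries. We remove the dependence on $\Phi$, $L$, $n$ and $k$. A bound of $\tilde\Omega(m)$ holds already for one agent (Peng and Rubinstein 2025).

The closest earlier algorithm is due to Spaeh and Miyauchi (2025). For $g=\min$, it repeatedly solves a linear program over the current marginal values and samples one element from the solution. This takes $O(mk)$ queries per agent. Our sampler is a lazy version of that algorithm, for general $g$. The nearly linear algorithm of Udwani (2018) competes with the best single set, whose value can be zero when $\mathrm{opt}>0$.

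**Setting 2.** BKV allow any family $\mathcal S$ and turn a $\gamma$-approximation for weighted sums of utilities into the ratio $1-e^{-\gamma}-\varepsilon$. They leave algorithms tailored to matroids as a research direction. We treat this case: here Setting 2 means that $\mathcal S$ consists of the independent sets of a loopless matroid.

The ratio $1-1/e$ is by itself obtainable from earlier work. Ratio-preserving reductions to weighted sums exist for the minimum (Kawase and Sumita 2019), for leximin (Hartman et al. 2025), and for concave objectives (Cai, Daskalakis, and Weinberg 2013). They run a single-objective solver for polynomially many weight vectors. Chekuri, Vondrák, and Zenklusen (2010) reach prescribed targets for several utilities by a continuous greedy algorithm, also with polynomially many queries.

Our contribution is the linear bound. Even for one agent, the bounds we know for general matroids contain logarithmic factors (Buchbinder and Feldman 2025; Terao 2026), although those works also save independence queries. For one agent and a partition matroid, a linear bound is due to Ganz Rozenman et al. (2026).

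**Setting 3.** There are $M$ items, each to be assigned to one of $n\ge2$ agents, and every agent values only her own bundle. Thus $U=[n]\times[M]$, $U_i=\{i\}\times[M]$ and $N=nM$. Assignments are the bases of a partition matroid, so Theorem 4.1 applies.

Theorem 5.1 gives an independent lottery for each item, as BKV do, with ratio $1-(1-1/n)^n-\varepsilon$. For $g$ the sum, this ratio is due to Feldman, Naor, and Schwartz (2011), and it is optimal with polynomially many queries (Mirrokni, Schapira, and Vondrák 2008). We attain it for every $g$ with nearly linearly many queries.

We optimize over all items jointly, because the item-by-item rule sketched by BKV does not appear to give a constant ratio. Let $g=\min$ and $M=n$, with additive utilities. Item $1$ is worth $1$ to everybody, and item $t\ge2$ is worth $1$ to agent $t$ alone. Then $\mathrm{opt}=1$, but the sketched rule splits item $1$ almost evenly and leaves agent $1$ with about $1/n$.

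**Techniques.** Our algorithms move a fractional point $\mathbf x$ in a direction chosen from a table of possibly outdated marginal values. Lazy evaluation goes back to Minoux (1978), and Spaeh and Miyauchi (2025) use it as a practical speed-up for several objectives. We use the following schedule: *re-evaluate element $j$ only when $x_j$ has grown by a factor $1+\eta$.* Each agent's overestimate can then be charged to her own earlier gains. All errors are therefore multiplicative agent by agent, so no regularity of $g$ is needed. A short initial move towards a central point leaves $O(\eta^{-1}\log\eta^{-1})$ re-evaluations per element on average.

For explicit solutions we also need partial derivatives of an expected utility. We estimate them from polylogarithmically many samples and charge the error to the derivative at a scaled-down point.

**Some Preliminaries.** Vector inequalities are componentwise. We write $f(j\mid S):=f(S\cup j)-f(S)$, which is non-negative and non-increasing in $S$. Let $d_j:=|\{i:j\in U_i\}|$. We may assume $d_j\ge1$ and $U_i\neq\emptyset$, so $N\ge\max\{n,m\}$. We take $\varepsilon\in(0,1/2]$, and $\eta$ is a constant fraction of $\varepsilon$ fixed in each section.

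In Setting 1 let $K:=\{\mathbf y\ge\mathbf 0:\|\mathbf y\|_1=k\}$. Otherwise let $K$ be the base polytope. In all cases, the vector of inclusion probabilities of any $\mathbf p\in\Pi$ is dominated by a point of $K$. Fix a positive $\mathbf y^\circ\in K$ with

$$\sum\nolimits_j d_j\ln(y_j/y^\circ_j)\le N\quad\text{for all positive }\mathbf y\in K.\tag{1}$$

In Settings 1 and 3 the uniform point works. In general, it suffices to maximize $\sum_jd_j\ln y_j$ over $K$ up to additive error $N$, which takes polynomial time and no value queries.

**Assumptions on the Input.** We access $g$ through an oracle that, given $\mathbf a\in\mathbb R^n_{\ge0}$ and $C\in\mathbb R^{n\times m}_{\ge0}$, returns a $(1-\eta)$-approximate solution of

$$\max\{g(\mathbf a+C\mathbf y):\mathbf y\in K\}.\tag{2}$$

In Setting 1 this is BKV's oracle problem, and under their normalization $\mathrm{opt}\ge1/n$ an additive error of $\eta/n$ serves equally well. In Setting 3 it ranges over a product of simplices, where theirs has one simplex. Problem (2) involves no value queries. When $g$ can be evaluated, it is solvable in polynomial time by the ellipsoid method (Grötschel, Lovász, and Schrijver 1988).

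We assume exact real arithmetic. Our algorithms call the oracle $O(N\cdot\mathrm{poly}(1/\varepsilon))$ times, and their remaining work is polynomial in their query bounds.

Call $(\mathbf a,C)$ *valid* if $\mathbf f(O)\le\mathbf a+C\mathbf 1_O$ for all $O\subseteq U$. For any $S$, the pair $a_i=f_i(S)$, $C_{ij}=f_i(j\mid S)$ is valid by monotonicity and submodularity. Averaging valid pairs and increasing entries both preserve validity. Define the convex set

$$V:=\{\mathbf v\ge\mathbf 0:g(\mathbf v)\ge(1-\eta)\,\mathrm{opt}\}.$$

**Claim 2.1.** *If $(\mathbf a,C)$ is valid and the oracle returns $\mathbf y$, then $\mathbf a+C\mathbf y\in V$.*

*Proof.* Let $\mathbf y^*\in K$ dominate the inclusion probabilities of an optimal $\mathbf p$. Validity gives $\mathbb E_{O\sim\mathbf p}[\mathbf f(O)]\le\mathbf a+C\mathbf y^*$, so (2) has value at least $\mathrm{opt}$. □

**Claim 2.2.** *The mean $\bar{\mathbf v}$ of a bounded random vector with values in $V$ lies in $V$. If $\mathbf u\ge\lambda\bar{\mathbf v}$ with $\lambda\in[0,1]$, then $g(\mathbf u)\ge\lambda(1-\eta)\,\mathrm{opt}$.*

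*Proof.* The first statement holds for every convex subset of $\mathbb R^n$. The second follows from monotonicity, concavity and $g(\mathbf 0)\ge0$. □

The optimal distribution enters only through Claim 2.1. In Setting 1 our guarantees therefore also hold, like BKV's, against distributions whose *expected* size is at most $k$.

## 3 Lazy Probabilistic Greedy for Setting 1

**Theorem 3.1.** *In Setting 1 there is a sampler whose output $S$ satisfies*

$$g(\mathbb E[\mathbf f(S)])\ge\Big(1-\frac1e-\varepsilon\Big)\,\mathrm{opt}.$$

*On every run, each agent answers $O(m\varepsilon^{-1}\log\varepsilon^{-1})$ value queries, all on feasible sets.*

### 3.1 Algorithm

All our algorithms share one process. It maintains a table $\bar C$ with one column per element. Each application specifies how to *refresh* a column and how to compute an *offset* $\mathbf a$.

> **Algorithm 1:** `lazy`$(\tau)$
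>
> 1. For $s\in[0,\tau]$, maintain $\mathbf x(s)=\int_0^s\mathbf y(\sigma)\,d\sigma$. Set $\mathbf y(s):=\mathbf y^\circ$ for $s<\eta\tau$.
> 2. At time $\eta\tau$, refresh all columns. At later times $s<\tau$, refresh column $j$ whenever $x_j$ reaches $1+\eta$ times its value at the previous refresh of $j$.
> 3. After the refreshes at any given time, compute the current offset $\mathbf a$ and call the oracle on $(\mathbf a,\bar C)$. Let $\mathbf y$ be its answer and put $\mathbf v:=\mathbf a+\bar C\mathbf y$.

The values $\bar C(s)$, $\mathbf y(s)$ and $\mathbf v(s)$ are constant between refreshes. Hence the next refresh time can be computed directly, and no discretization is needed.

For Theorem 3.1, set $\eta:=\varepsilon/4$, start with $S=\emptyset$, and run `lazy`$(1)$. At each time $h/k$, for $h\in[k]$, add one random element to $S$, choosing $j$ with probability $x_j(h/k)-x_j((h-1)/k)$. These probabilities sum to one. Let $S(s)$ be the set after all draws at times at most $s$. A refresh of column $j$ at time $s$ sets $\bar C_{ij}:=f_i(j\mid S(s))$ for all $i$. The offset is $\mathbf f(S(s))$, and the output is $S(1)$.

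### 3.2 Approximation Guarantee

The next two lemmas hold on every run of Algorithm 1, whatever directions in $K$ are chosen.

**Number of Refreshes.** Let $R_j$ be the number of refreshes of column $j$.

**Lemma 3.2.** $\sum_jd_jR_j=O(N\eta^{-1}\log\eta^{-1})$.

*Proof.* We have $(1+\eta)^{R_j-1}\eta\tau y_j^\circ\le x_j(\tau)$. Since $\mathbf x(\tau)/\tau$ is a positive point of $K$, inequality (1) gives

$$\ln(1+\eta)\sum_jd_j(R_j-1)\le N\ln\frac1\eta+\sum_jd_j\ln\frac{x_j(\tau)/\tau}{y_j^\circ}\le N\ln\frac1\eta+N.\qquad\square$$

**Error of Outdated Values.** For $s\ge\eta\tau$, let $\rho_j(s)$ be the last refresh time of column $j$ that is at most $s$.

**Lemma 3.3.** *For every $j$ and every non-increasing $c:[0,\tau]\to\mathbb R_{\ge0}$,*

$$\int_{\eta\tau}^\tau\big(c(\rho_j(s))-c(s)\big)\,y_j(s)\,ds\le\eta\int_0^\tau c(s)\,y_j(s)\,ds.$$

*Proof.* Let $s_0<\dots<s_q$ be the refresh times of $j$. Put $\xi_l:=x_j(s_l)$ and $\gamma_l:=c(s_l)$, with $s_{-1}=\xi_{-1}=\gamma_{q+1}=0$. From $s_l$ until the next refresh, or until the end, $x_j$ grows by at most $\eta\xi_l$ and $c$ is at least $\gamma_{l+1}$. The left side is therefore at most

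$$\eta\sum_{l=0}^q(\gamma_l-\gamma_{l+1})\,\xi_l=\eta\sum_{l=0}^q\gamma_l\,(\xi_l-\xi_{l-1}).$$

Since $c\ge\gamma_l$ on $[s_{l-1},s_l]$, the last sum is at most $\int_0^\tau c\,y_j$. □

**Accumulating the Progress.** The following is the usual continuous greedy calculation (Călinescu et al. 2011), carried out for vectors.

**Lemma 3.4.** *Let $\tau\le2$ and $\beta\ge0$, and let $\mathbf u:[0,\tau]\to\mathbb R^n_{\ge0}$ be absolutely continuous. Suppose that bounded measurable functions $\mathbf v(s)\in V$ and $\mathbf w(s)\ge\mathbf 0$ on $[\eta\tau,\tau]$ satisfy*

$$\mathbf v\le\mathbf u+\mathbf u'+\mathbf w\ \text{ almost everywhere},\qquad\int_{\eta\tau}^\tau\mathbf w\le\beta\eta\,\mathbf u(\tau).$$

*Then $g(\mathbf u(\tau))\ge(1-e^{-\tau}-(\beta+3)\eta)\,\mathrm{opt}$.*

*Proof.* Multiply by $e^{s-\tau}\le1$ and integrate. Since $e^{s-\tau}(\mathbf u+\mathbf u')$ is the derivative of $e^{s-\tau}\mathbf u$, we get

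$$\int_{\eta\tau}^\tau e^{s-\tau}\mathbf v(s)\,ds\le(1+\beta\eta)\,\mathbf u(\tau).$$

The left side is $\lambda$ times a mean of points of $V$, where $\lambda=1-e^{-(1-\eta)\tau}\ge1-e^{-\tau}-2\eta$. Claim 2.2 gives the ratio $\lambda(1-\eta)/(1+\beta\eta)\ge\lambda-(\beta+1)\eta$. □

*Proof of Theorem 3.1.* Let $C_{ij}(s):=f_i(j\mid S(s))$. These entries are non-increasing in $s$, so $\bar C(s)\ge C(s)$. Every oracle input is thus valid, and $\mathbb E[\mathbf v(s)]\in V$ for $s\ge\eta$. Define

$$\mathbf u(s):=\mathbf f(\emptyset)+\mathbb E\int_0^sC(\sigma)\mathbf y(\sigma)\,d\sigma.$$

Given the first $h-1$ draws, the trajectory on $[(h-1)/k,h/k)$ is determined and $C$ is constant there. The expected gain of draw $h$ is the integral of $C\mathbf y$ over this interval. Hence $\mathbb E[\mathbf f(S(h/k))]=\mathbf u(h/k)$ for all $h$. As $\mathbf u$ is non-decreasing, $\mathbb E[\mathbf f(S(s))]\le\mathbf u(s)$ for all $s$.

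The offset in $\mathbf v(s)$ is at most $\mathbf f(S(s))$. It follows that

$$\mathbb E[\mathbf v(s)]\le\mathbf u(s)+\mathbf u'(s)+\mathbf w(s),\qquad\mathbf w(s):=\mathbb E[(\bar C(s)-C(s))\,\mathbf y(s)].$$

Applying Lemma 3.3 to each $C_{ij}$ on each run gives $\int_\eta^1\mathbf w\le\eta\,\mathbf u(1)$. Lemma 3.4 with $\beta=1$ yields the ratio $1-1/e-4\eta$.

Each agent answers $k$ queries for the values $f_i(S)$ and one query per column refresh. Since all $d_j=n$, Lemma 3.2 bounds the number of refreshes by $O(m\eta^{-1}\log\eta^{-1})$. All queries precede the last draw, so the queried sets have size at most $k$. □

## 4 Lazy Swaps for Setting 2

**Theorem 4.1.** *For every matroid there is a sampler that makes $2^{O(1/\varepsilon)}N$ value queries in expectation and outputs a base $S$ with*

$$g(\mathbb E[\mathbf f(S)])\ge\Big(1-\frac1e-\varepsilon\Big)\,\mathrm{opt}.$$

We combine Algorithm 1 with three known devices.

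- A base is updated by random swaps at Poisson times, as in Ganz Rozenman et al. (2026).
- Elements receive colors, so that the potential can be evaluated exactly, as in Buchbinder and Feldman (2024).
- Marginal values are measured against a set that retains discarded elements, as in Terao (2026).

### 4.1 Algorithm

Set $\eta:=\varepsilon/8$, $\ell:=\lceil1/\eta\rceil$ and $T:=\lceil\eta^{-1}\ln\eta^{-1}\rceil$. Let $t_h:=e^{-(T-h)\eta}$ for $h=0,\dots,T$.

For a colored set $X\subseteq U\times[\ell]$ and $J\subseteq[\ell]$, let $X[J]$ be the set of elements that occur in $X$ with a color in $J$. Given $t\in(0,1]$, let $J$ contain each color independently with probability $t$, and define

$$\mathbf G^t(X):=\mathbb E[\mathbf f(X[J])],\qquad\mathbf a^t(X):=\mathbb E\Big[\tfrac{|J|}{t\ell}\,\mathbf f(X[J])\Big],\qquad C^t_{ij}(X):=\mathbb E\Big[\tfrac{|J|}{t\ell}\,f_i(j\mid X[J])\Big].$$

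Each component of $\mathbf G^t$ is monotone and submodular, and $C^t$ is non-increasing in $X$. Since $\mathbb E|J|=t\ell$, the pair $(\mathbf a^t(X),C^t(X))$ is an average of valid pairs and hence valid.

For any bases $B_0$ and $B$ there is an *exchange bijection* $\pi:B_0\to B$ such that $(B_0\setminus j)\cup\pi(j)$ is a base for every $j\in B_0$ (Brualdi 1969). It can be found by bipartite matching. Points of $K$ can be decomposed into bases in polynomial time (Grötschel, Lovász, and Schrijver 1988).

Let $r$ be the rank. We store a colored base $A$ in $r$ slots, starting from an arbitrary one.

> **Algorithm 2:** `lazy_swap`
>
> For each phase $h=1,\dots,T$, put $t:=t_h$ and $Z:=A$. Run `lazy`$(\eta)$ afresh, with offset $\mathbf a^t(Z)$ and with columns refreshed from $C^t(Z)$. Meanwhile, at every event of a Poisson process of rate $r$:
>
> 1. Draw a base $B$ whose inclusion probabilities are the current $\mathbf y$. Compute an exchange bijection $\pi$ from the current base to $B$.
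> 2. Pick a slot and a color $c$, uniformly and independently. Let $j$ be the image under $\pi$ of the element in that slot.
> 3. Overwrite the slot with $(j,c)$, and add $(j,c)$ to $Z$.
>
> Return the final base without its colors.

Within a phase $Z$ only grows. Outdated columns are therefore upper bounds, and every oracle input is valid.

### 4.2 Approximation Guarantee

**Properties of the Potential.**

**Lemma 4.2.** *Let $X$ be a colored set, and let $X'$ keep each member of $X$ independently with probability $q\in(0,1]$. Then:*

1. *$\mathbf a^t(X)\le(1+\eta/t)\,\mathbf G^t(X)$;*
2. *$\mathbb E[\mathbf G^t(X')]\ge q\,\mathbf G^t(X)$ and $\mathbb E[\mathbf G^t(X')]\ge\mathbf G^{qt}(X)$.*

*Proof.* Fix an agent $i$ and put $\phi(J):=f_i(X[J])$. This function is non-negative, monotone and submodular. Hence $\sum_{c\in J}(\phi(J)-\phi(J\setminus c))\le\phi(J)$. The event $c\in J$ is independent of $J\setminus c$, so

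$$\mathbb E[|J|\,\phi(J)]\le\mathbb E[\phi(J)]+\sum_{c=1}^\ell t\,\mathbb E[\phi(J\setminus c)]\le(1+t\ell)\,G_i^t(X).$$

Dividing by $t\ell$ proves part 1.

For part 2 we use the sampling inequality of Feige, Mirrokni, and Vondrák (2011). If $\psi$ is submodular and $Y'$ keeps each member of $Y$ with probability $q$, then

$$\mathbb E[\psi(Y')]\ge q\,\psi(Y)+(1-q)\,\psi(\emptyset).$$

Taking $Y=X$ gives the first bound. For the second, apply the inequality to one color class at a time, conditioning on the other classes. The expectation does not increase when each class is instead kept as a whole, independently with probability $q$. In that experiment each color is both kept and in $J$ independently with probability $qt$, so the expectation is $G_i^{qt}(X)$. □

**Progress per Phase.** Let $A_h$ be the colored base after $h$ phases, and put $\mathbf u_h:=\mathbb E[\mathbf G^{t_h}(A_h)]$.

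**Lemma 4.3.** *For each $h\in[T]$ there is $\bar{\mathbf v}_h\in V$ with*

$$(1+\eta t_h+\eta^2)\,\mathbf u_h\ge\mathbf u_{h-1}+(1-3\eta)\,\eta t_h\,\bar{\mathbf v}_h.$$

*Proof.* Write $t=t_h$ and $\mathbf G=\mathbf G^t$. Let $Z(s)$ be the set $Z$ at time $s\in[0,\eta]$ of the phase. The pair $(j,c)$ is inserted at rate $y_j(s)/\ell$, and

$$\frac1\ell\sum_cG_i((j,c)\mid Z)=t\,C^t_{ij}(Z).$$

The expected total gain of the insertions is therefore

$$\boldsymbol\Gamma:=\mathbb E[\mathbf G(Z(\eta))-\mathbf G(A_{h-1})]=t\;\mathbb E\int_0^\eta C^t(Z(s))\,\mathbf y(s)\,ds.\tag{3}$$

The slots are overwritten according to independent Poisson processes of rate one. Let $A'$ consist of the members of $A_{h-1}$ whose slots are not overwritten during the phase. It keeps each member independently with probability $e^{-\eta}$.

We obtain $A_h$ from $A'$ by adding the surviving insertions in chronological order. By submodularity, each contributes at least the gain it produced when it was added to $Z$. That gain is determined at the time of insertion. Given the history up to that time, the insertion survives with probability at least $e^{-\eta}$. Hence

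$$\mathbf u_h\ge\mathbb E[\mathbf G(A')]+e^{-\eta}\,\boldsymbol\Gamma.$$

As $e^{-\eta}t=t_{h-1}$, the two bounds of Lemma 4.2(2) give

$$\mathbb E[\mathbf G(Z(\eta))]\le e^\eta\,\mathbf u_h,\qquad\boldsymbol\Gamma\le e^\eta(\mathbf u_h-\mathbf u_{h-1}).\tag{4}$$

For $s\in[\eta^2,\eta]$ we have $\mathbf v(s)\in V$, and Lemma 4.2(1) yields

$$\mathbf v(s)\le(1+\eta/t)\,\mathbf G(Z(\eta))+\bar C(s)\,\mathbf y(s).$$

By Lemma 3.3 and (3), $t\,\mathbb E\int_{\eta^2}^\eta\bar C\mathbf y\le(1+\eta)\boldsymbol\Gamma$. Let $\bar{\mathbf v}_h\in V$ be the expected time average of $\mathbf v$ over $[\eta^2,\eta]$. Integrating, multiplying by $t$ and using (4), we get

$$\eta(1-\eta)\,t\,\bar{\mathbf v}_h\le\eta(1-\eta)(t+\eta)\,e^\eta\,\mathbf u_h+(1+\eta)\,e^\eta(\mathbf u_h-\mathbf u_{h-1}).$$

Divide by $(1+\eta)e^\eta$ and use $\frac{1-\eta}{(1+\eta)e^\eta}\ge(1-\eta)^3\ge1-3\eta$. □

*Proof of Theorem 4.1.* Since $t_T=1$, we have $\mathbf u_T=\mathbb E[\mathbf f(S)]$. Put $P_h:=\prod_{l=h}^T(1+\eta t_l)^{-1}$, with $P_{T+1}=1$. Using $1+\eta t_h+\eta^2\le(1+\eta t_h)(1+\eta^2)$ and iterating Lemma 4.3 gives

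$$\mathbf u_T\ge(1-3\eta)\sum_{h=1}^T\lambda_h\bar{\mathbf v}_h,\qquad\lambda_h:=\eta t_hP_h\,(1+\eta^2)^{-(T-h+1)}.$$

The terms $\eta t_hP_h=P_{h+1}-P_h$ telescope, and $(1+\eta^2)^{-l}\ge1-l\eta^2$. Thus

$$1\ge\sum_h\lambda_h\ge1-P_1-\eta^3\sum_{l\ge0}(l+1)e^{-l\eta}=1-P_1-\frac{\eta^3}{(1-e^{-\eta})^2}\ge1-P_1-2\eta.$$

Moreover, $\sum_{h=1}^T\eta t_h=\eta\,\frac{1-e^{-T\eta}}{1-e^{-\eta}}\ge1-\eta$ and $\ln(1+\eta t_h)\ge(1-\eta)\eta t_h$. So $P_1\le e^{-(1-\eta)^2}\le1/e+2\eta$. By Claim 2.2, the ratio is at least

$$(1-\eta)(1-3\eta)(1-1/e-4\eta)\ge1-1/e-8\eta.$$

To count queries, store $f_i(Z[J])$ for all $i$ and $J$. This costs $n2^\ell$ queries at the start of a phase. Inserting $j$, or refreshing column $j$, costs at most $d_j2^\ell$ queries. Element $j$ is inserted at rate $y_j\le1$. By Lemma 3.2, a phase costs $O(2^\ell N\eta^{-1}\log\eta^{-1})$ queries in expectation. Multiplying by $T$ completes the proof. □

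## 5 Lazy Continuous Greedy for Setting 3

We now compute explicit solutions. The algorithm covers the other two settings as well.

**Theorem 5.1.** *Let $\delta\in(0,1/2]$. With*

$$O\Big(\frac{N}{\varepsilon^3}\,\log\frac1\varepsilon\,\log\frac m\varepsilon\,\log\frac N{\varepsilon\delta}\Big)$$

*value queries, one can compute the following with probability at least $1-\delta$.*

1. *In Setting 3: a distribution over the agents for each item, such that assigning the items independently gives ratio $1-(1-1/n)^n-\varepsilon$.*
2. *In Setting 1: a distribution over $U$, such that $k$ independent draws give ratio $1-1/e-\varepsilon$.*
3. *In Setting 2: a point of the base polytope whose randomized swap rounding gives ratio $1-1/e-\varepsilon$.*

### 5.1 Algorithm

Set $\eta:=\varepsilon/24$ and $\kappa:=\lceil\log_{4/3}(3m/\eta)\rceil$. For $\mathbf z\ge\mathbf 0$, let $R(\mathbf z)$ contain each $j$ independently with probability $1-e^{-z_j}$. Put $H_i(\mathbf z):=\mathbb E[f_i(R(\mathbf z))]$. Then, with $\mathbf e_j$ the $j$-th unit vector,

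$$\partial_jH_i(\mathbf z)=\mathbb E[f_i(j\mid R(\mathbf z))],\qquad\partial_jH_i(\mathbf z+\sigma\mathbf e_j)=e^{-\sigma}\,\partial_jH_i(\mathbf z).\tag{5}$$

In particular, the Jacobian $\nabla\mathbf H$ is non-increasing in $\mathbf z$, and $(\mathbf H(\mathbf z),\nabla\mathbf H(\mathbf z))$ is valid.

We will charge estimation errors to

$$\Psi_i(\mathbf z):=H_i(\mathbf z)+H_i(\mathbf z/\kappa)+\frac1{3m}\sum_jz_j\,f_i(j\mid\emptyset).$$

Its partial derivatives are also non-negative and non-increasing. For every $j$ we have $H_i(\mathbf z)\ge(1-e^{-z_j})f_i(j\mid\emptyset)\ge\frac{z_j}{1+z_j}f_i(j\mid\emptyset)$. Multiplying by $1+z_j$ and summing over $j$ shows that

$$\boldsymbol\Psi(\mathbf z)\le3\,\mathbf H(\mathbf z)\quad\text{whenever }\|\mathbf z\|_1\le2m.\tag{6}$$

**Lemma 5.2.** *Given $i,j,\mathbf z$ and $\delta'\in(0,1/2]$, one can compute with $O(\kappa\eta^{-2}\log(1/\delta'))$ queries a number $\hat c_{ij}(\mathbf z)\ge0$ that, with probability at least $1-\delta'$, satisfies*

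$$\partial_jH_i(\mathbf z)\le\hat c_{ij}(\mathbf z)\le\partial_jH_i(\mathbf z)+\eta\,\partial_j\Psi_i(\mathbf z).\tag{7}$$

The proof is in Section 5.2. For $j\notin U_i$ we take $\hat c_{ij}=0$ without any query. Order the universe, and let $\mathbf z^{<j}$ be $\mathbf z$ with all coordinates from $j$ onwards set to zero.

> **Algorithm 3:** `lazy_cont_greedy`$(\tau)$, for $\tau\in[1,2]$
>
> 1. Put $\mathbf z:=\eta\tau\mathbf y^\circ$ and $a_i^0:=f_i(\emptyset)+\sum_j(1-e^{-z_j})\,\hat c_{ij}(\mathbf z^{<j})$.
> 2. Run `lazy`$(\tau)$. A refresh of column $j$ at time $s$ sets $\bar C_{ij}:=\hat c_{ij}(\mathbf x(s))$, using new samples. The offset is $\mathbf a(s):=\mathbf a^0+\int_{\eta\tau}^s\bar C\mathbf y$.
> 3. Return $\mathbf x(\tau)$.

### 5.2 Approximation Guarantee

**Estimating a Derivative.** Rare large marginal values are the obstacle to sampling. A median taken at $\mathbf z/\kappa$ gives a truncation level that is almost never exceeded at $\mathbf z$.

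*Proof of Lemma 5.2.* Let $\phi(S):=f_i(j\mid S)$ and $b:=\phi(\emptyset)$. Put $\mu:=\mathbb E[\phi(R(\mathbf z))]$, $Y:=\phi(R(\mathbf z/\kappa))$ and $\nu:=\mathbb E[Y]$. Then $\partial_jH_i(\mathbf z)=\mu$ and $\partial_j\Psi_i(\mathbf z)=\mu+\nu/\kappa+b/(3m)$.

Let $\theta_0$ be the least number with $\Pr[Y\le\theta_0]\ge1/4$. Then $\Pr[Y<\theta_0]\le1/4$, and $\Pr[Y>4\nu]\le1/4$ by Markov's inequality. Let $\theta$ be the median of $O(\log(1/\delta'))$ samples of $Y$. By Hoeffding's inequality, $\theta\in[\theta_0,4\nu]$ with probability at least $1-\delta'/2$. Fix such a $\theta$.

The set $R(\mathbf z)$ is distributed as the union of $\kappa$ independent copies of $R(\mathbf z/\kappa)$. Since $\phi$ is non-increasing,

$$\Pr[\phi(R(\mathbf z))>\theta]\le\Pr[Y>\theta]^\kappa\le(3/4)^\kappa\le\frac\eta{3m}.$$

As $\phi\le b$, the mean $\mu'$ of $\min\{\phi(R(\mathbf z)),\theta\}$ satisfies $\mu-\eta b/(3m)\le\mu'\le\mu$.

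Let $X$ be the average of $q$ new samples of this truncated variable, and put $\zeta:=\eta/(16\kappa)$. The samples lie in $[0,\theta]$ and have variance at most $\theta\mu'$. Bernstein's inequality gives

$$\Pr\big[\,|X-\mu'|>\eta\mu'/4+\zeta\theta\,\big]\le2e^{-q\eta\zeta/12},$$

which is at most $\delta'/2$ for a suitable $q=O(\kappa\eta^{-2}\log(1/\delta'))$. Return

$$\hat c:=\frac{X+\zeta\theta}{1-\eta/4}+\frac{\eta b}{3m}.$$

Outside the two failure events, $\hat c\ge\mu'+\eta b/(3m)\ge\mu$, and

$$\hat c\le\frac{(1+\eta/4)\mu+8\zeta\nu}{1-\eta/4}+\frac{\eta b}{3m}\le(1+\eta)\mu+\frac{\eta\nu}\kappa+\frac{\eta b}{3m}.\qquad\square$$

**Progress of the Process.**

**Lemma 5.3.** *If all estimates satisfy (7), then $g(\mathbf H(\mathbf x(\tau)))\ge(1-e^{-\tau}-\varepsilon)\,\mathrm{opt}$.*

*Proof.* Put $\mathbf u(s):=\mathbf H(\mathbf x(s))$, and note that $\mathbf x(\eta\tau)=\mathbf z$. Since $\|\mathbf x(\tau)\|_1\le2m$, inequality (6) gives $\boldsymbol\Psi(\mathbf x(s))\le3\mathbf u(\tau)$ for all $s$.

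Raise the coordinates from $\mathbf 0$ to $\mathbf z$ one at a time. By (5), step $j$ increases $H_i$ by exactly $(1-e^{-z_j})\,\partial_jH_i(\mathbf z^{<j})$. It increases $\Psi_i$ by at least $(1-e^{-z_j})\,\partial_j\Psi_i(\mathbf z^{<j})$, because none of the three terms of $\partial_j\Psi_i$ decays faster than $e^{-\sigma}$. Summing over $j$ and using (7) gives

$$\mathbf 0\le\mathbf a^0-\mathbf u(\eta\tau)\le\eta\,\boldsymbol\Psi(\mathbf z)\le3\eta\,\mathbf u(\tau).\tag{8}$$

For $s\ge\eta\tau$ we have $\bar C(s)\ge\nabla\mathbf H(\mathbf x(s))$, so $\mathbf D:=\bar C\mathbf y-\mathbf u'\ge\mathbf 0$. Apply Lemma 3.3 to $c(s)=\partial_j(H_i+\eta\Psi_i)(\mathbf x(s))$, which satisfies $\bar C_{ij}(s)\le c(\rho_j(s))$. Summing over $j$ yields

$$\int_{\eta\tau}^\tau\mathbf D\le\eta\,\boldsymbol\Psi(\mathbf x(\tau))+\eta\,(\mathbf H+\eta\boldsymbol\Psi)(\mathbf x(\tau))\le5\eta\,\mathbf u(\tau).\tag{9}$$

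Now $\mathbf a(s)-\mathbf u(s)=\mathbf a^0-\mathbf u(\eta\tau)+\int_{\eta\tau}^s\mathbf D$. By (8) and (9), this lies between $\mathbf 0$ and $8\eta\,\mathbf u(\tau)$. Every oracle input is therefore valid, and $\mathbf v(s)\in V$. Since $\mathbf a$ is non-decreasing,

$$\mathbf v\le\mathbf a+\bar C\mathbf y=\mathbf u+\mathbf u'+\mathbf w,\qquad\mathbf w:=(\mathbf a-\mathbf u)+\mathbf D.$$

Finally, $\int_{\eta\tau}^\tau\mathbf w\le(8\tau+5)\eta\,\mathbf u(\tau)\le21\eta\,\mathbf u(\tau)$. Lemma 3.4 with $\beta=21$ finishes the proof. □

*Proof of Theorem 5.1.* By Lemma 3.2, every run uses $O(N\eta^{-1}\log\eta^{-1})$ estimates. Let $\delta'$ be $\delta$ divided by this bound. Lemma 5.2 gives the query count, and by a union bound all estimates satisfy (7) with probability at least $1-\delta$.

Write $\mathbf x=\mathbf x(\tau)$. By Lemma 5.3, it remains to find a feasible distribution with expected utilities at least $\mathbf H(\mathbf x)$.

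*Part 1.* We use the stopping time $\tau=-n\ln(1-1/n)\in[1,2]$ of Feldman, Naor, and Schwartz (2011), for which $e^{-\tau}=(1-1/n)^n$. For each item $t$ we have $\sum_ix_{(i,t)}=\tau$. By concavity,

$$\sum\nolimits_i\big(1-e^{-x_{(i,t)}}\big)\le n\,(1-e^{-\tau/n})=1.$$

So we can assign item $t$ to each agent $i$ with probability at least $1-e^{-x_{(i,t)}}$. Doing so independently across items gives agent $i$ expected utility at least $H_i(\mathbf x)$.

*Part 2.* Take $\tau=1$. Let $\psi_i(l)$ be the expected utility of the set formed by $l$ independent draws from $\mathbf x/k$. By submodularity, $\psi_i$ is concave. If the number of draws is Poisson with mean $k$, the resulting set is distributed as $R(\mathbf x)$. Jensen's inequality gives $H_i(\mathbf x)\le\psi_i(k)$.

*Part 3.* Take $\tau=1$, so that $\mathbf x\in K$. Randomized swap rounding turns $\mathbf x$ into a random base without value queries. For every submodular function, the expected value of this base is at least that of the set containing each $j$ independently with probability $x_j$ (Chekuri, Vondrák, and Zenklusen 2010). Since $x_j\ge1-e^{-x_j}$, agent $i$ obtains at least $H_i(\mathbf x)$. □

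### 5.3 A Matching Lower Bound

The following bound covers the minimum, the Nash social welfare, and all other $p$-means with $p\le1$.

**Theorem 5.4.** *Fix $\beta\in(0,1]$, and suppose that $\min_iv_i\le g(\mathbf v)\le\frac1n\sum_iv_i$. In Setting 3 with $M=n$, every sampler with ratio $\beta$ makes $\Omega(n^2)=\Omega(N)$ value queries in expectation on some instance.*

The bound extends to explicit solutions found with probability at least $1/2$. By concavity, drawing from such a solution gives a sampler with half the ratio.

*Proof.* Let $q:=\lceil2/\beta\rceil$ and let $\pi$ be a uniformly random permutation of $[n]$. For a bundle $S$, define the monotone submodular utility

$$f_i(S):=\min\{1,\ |S|/q+\mathbf 1[\pi(i)\in S]\}.$$

Assigning the items according to $\pi$ shows that $\mathrm{opt}\ge1$.

A *test* of a pair $(i,t)$ asks whether $\pi(i)=t$. A value query with $|S|\ge q$ has answer $1$, and any other query can be simulated by fewer than $q$ tests. At the end we also test the $n$ pairs of the output assignment. If the sampler makes $Q_0$ queries in expectation, the expected number of tests is $Q\le qQ_0+n$.

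Call an agent or item *open* until its partner under $\pi$ is revealed. A positive test reveals a pair. In addition, as soon as an open agent or item has taken part in at least $n/8$ negative tests, we reveal its partner for free. The expected number of free revelations is at most $16Q/n$.

Given any history, $\pi$ is uniform among the permutations that contain the revealed pairs and avoid the negative pairs. Suppose that at least $n/2$ agents are open, and that $i$ and $t$ are open. Take a consistent permutation $\pi$ with $\pi(i)=t$. For at least $n/2-2(n/8)=n/4$ open agents $i'$, counting $i$ itself, neither $(i,\pi(i'))$ nor $(i',t)$ is negative. Exchanging the items of $i$ and $i'$ gives a consistent permutation, from which both $i'$ and $\pi$ can be recovered. So the test $(i,t)$ is positive with probability at most $4/n$.

Let $X\le n$ be the final number of revealed pairs. The two bounds above give

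$$\mathbb E[X]\le2\,\mathbb E[\min\{X,n/2\}]\le2\Big(\frac{16Q}n+\frac{4Q}n\Big)=\frac{40Q}n.$$

The output has total utility at most $n/q+X$. Since $g$ is at most the mean, ratio $\beta$ forces $\mathbb E[X]\ge\beta n-n/q\ge\beta n/2$. Hence $Q_0\ge(\beta n^2/80-n)/q$. □

## 6 Conclusion

For every fixed $\varepsilon$, sampling from a $(1-1/e-\varepsilon)$-approximate ex-ante fair distribution over a matroid has worst-case value query complexity $\Theta(N)$. Explicit distributions with optimal ratios cost only logarithmic factors more.

Three questions remain open. First, our linear bound for general matroids is exponential in $1/\varepsilon$, and the bound that is polynomial in $1/\varepsilon$ carries logarithms. One algorithm might achieve both. Second, the total bound $N$ may be improvable in particular regimes, such as Setting 1 with many agents. Third, we save value queries by solving more concave programs. For specific aggregation functions, updating those solutions dynamically might make the running time nearly linear too.

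## References

Becker, R.; Kodric, B.; and Vinci, C. Greedily Maximizing Ex-Ante Fairness. Cited as BKV.

Brualdi, R. A. 1969. Comments on bases in dependence structures. *Bull. Austral. Math. Soc.*, 1.

Buchbinder, N.; and Feldman, M. 2024. Deterministic Algorithm and Faster Algorithm for Submodular Maximization Subject to a Matroid Constraint. In *FOCS*.

Buchbinder, N.; and Feldman, M. 2025. Extending the Extension: Deterministic Algorithm for Non-monotone Submodular Maximization. In *STOC*.

Cai, Y.; Daskalakis, C.; and Weinberg, S. M. 2013. Understanding Incentives: Mechanism Design Becomes Algorithm Design. In *FOCS*.

Călinescu, G.; Chekuri, C.; Pál, M.; and Vondrák, J. 2011. Maximizing a Monotone Submodular Function Subject to a Matroid Constraint. *SIAM J. Comput.*, 40(6).

Chekuri, C.; Vondrák, J.; and Zenklusen, R. 2010. Dependent Randomized Rounding via Exchange Properties of Combinatorial Structures. In *FOCS*.

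Feige, U.; Mirrokni, V. S.; and Vondrák, J. 2011. Maximizing Non-monotone Submodular Functions. *SIAM J. Comput.*, 40(4).

Feldman, M.; Naor, J.; and Schwartz, R. 2011. A Unified Continuous Greedy Algorithm for Submodular Maximization. In *FOCS*.

Ganz Rozenman, A.; Kulik, A.; Schwartz, R.; and Singh, M. 2026. A Poisson Process for Submodular Maximization. arXiv:2605.03071.

Grötschel, M.; Lovász, L.; and Schrijver, A. 1988. *Geometric Algorithms and Combinatorial Optimization*. Springer.

Hartman, E.; Aumann, Y.; Hassidim, A.; and Segal-Halevi, E. 2025. Reducing Leximin Fairness to Utilitarian Optimization. In *AAAI*. arXiv:2409.10395.

Kawase, Y.; and Sumita, H. 2019. Randomized Strategies for Robust Combinatorial Optimization. In *AAAI*. arXiv:1805.07809.

Minoux, M. 1978. Accelerated greedy algorithms for maximizing submodular set functions. In *Optimization Techniques*. Springer.

Mirrokni, V. S.; Schapira, M.; and Vondrák, J. 2008. Tight information-theoretic lower bounds for welfare maximization in combinatorial auctions. In *EC*.

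Peng, B.; and Rubinstein, A. 2025. A Near Linear Query Lower Bound for Submodular Maximization. In *ICML*.

Spaeh, F.; and Miyauchi, A. 2025. An Asymptotically Optimal Approximation Algorithm for Multiobjective Submodular Maximization at Scale. arXiv:2505.09525.

Terao, T. 2026. Nearly-Linear Query Algorithm for Submodular Maximization subject to a Matroid Constraint. arXiv:2611.05021.

Udwani, R. 2018. Multi-objective Maximization of Monotone Submodular Functions with Cardinality Constraint. In *NeurIPS*.
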